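# HYPERSPECTRAL SUPER-RESOLUTION VIA SEMIDEFINITE PROGRAMMING: EXACT RECOVERY OF RANDOM CPD MODELS AT ORDER-OPTIMAL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled tensor factorization identifies a super-resolution image up to a rank of order $kn$, where $k$ is the number of multispectral bands and $n$ is the shorter image side. When bands are few, known polynomial-time decomposition methods stop at the sum of the two sides. We close this gap, up to a constant factor, for random factors. Suppose that the spatial factors are Gaussian with unknown, well-conditioned covariances, that the multispectral signatures are independent and well spread, and that $k_0\le k\le\rho n$. We show that one semidefinite program, with $2^{O(k)}$ blocks, splits a multispectral image of rank at most $\rho kn$ *exactly* into pieces of rank at most $n$. This holds with high probability and for arbitrary positive weights. With enough hyperspectral pixels, the fused image is then computable in time $2^{O(k)}$ times a polynomial in the data size and the number of accurate digits. If $n$ is replaced by the shorter hyperspectral side, the same holds for an unknown, well-conditioned separable blur. The constants $k_0$ and $\rho$ depend only on the conditioning and are not optimized.

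**Index Terms**— Hyperspectral imaging, super-resolution, overcomplete tensor decomposition, semidefinite programming, dual certificate

## 1. INTRODUCTION

Fusing a hyperspectral image (HSI) with a multispectral image (MSI) is an ill-posed inverse problem. Kanatsoulis, Fu, Sidiropoulos and Ma [1, 2] showed that it becomes well posed if the super-resolution image (SRI) has a canonical polyadic decomposition (CPD) of moderate rank. For an MSI with $k$ bands and shorter side $n$, their guarantee reaches ranks of order $kn$. The range beyond $n$ matters: their experiment fits rank 750 to a $512\times614\times6$ MSI.

That guarantee concerns the global minimizer of a nonconvex criterion, and alternating least squares is not known to find it. Later work treated Tucker models, block-term models and unregistered images [3, 4, 5]. It did not establish whether the ranks that make the CPD model attractive can be reached by an efficient algorithm.

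We show that they can, up to a constant factor, under a random factor model. The spectral signatures lie on a sphere of small dimension. We cover it by cells of *constant* radius and let a semidefinite program (SDP) distribute the MSI among the cells. Each cell may contain a number of signatures proportional to $n$, at distances that tend to zero. Nevertheless, the SDP makes no error. An eigenvalue problem in each cell then returns the factors. The running time is polynomial whenever $k=O(\log n)$, and the exponent of $n$ does not depend on $k$.

## 2. PROBLEM STATEMENT AND BACKGROUND

Let the SRI be $\underline Y_S=\sum_{f=1}^F a_f\circ b_f\circ\bar c_f\in\mathbb R^{I\times J\times K}$, with unit vectors $a_f,b_f$. Put $n=\min(I,J)$. For a spectral response $P_M\in\mathbb R^{k\times K}$, write $P_M\bar c_f=w_fc_f$ with $\|c_f\|=1$ and $w_f>0$. The MSI is
$$\underline Y_M=\underline Y_S\times_3P_M=\sum_{f=1}^F w_f\mathcal X_f,\qquad \mathcal X_f=a_f\circ b_f\circ c_f. \tag{1}$$
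The HSI $\underline Y_H\in\mathbb R^{I_H\times J_H\times K}$ results from applying a matrix $P_H$ to each vectorized band. In the separable case, $P_H=P_2\otimes P_1$.

**Algebraic Approaches.** Generalized eigenvalue decomposition handles $F\le n$ [6]. For generic factors and $I=J$, Koiran [7] reaches $4n/3$. Kothari, Moitra and Wein [8] approach $I+J$ as $k$ grows, and show that flattenings of Koszul–Young type cannot go further. The subspace method of [9] needs one dimension to be at least $F$.

**Convex Approaches.** For random $n\times n\times n$ tensors, sum-of-squares methods reach rank $n^{3/2}/\mathrm{polylog}(n)$ [10], and higher ranks in subexponential time [12]. The closest earlier result is that of Kivva and Potechin [11]. In the same format and rank range, they prove exactness of an SDP for arbitrary weights by constructing a dual certificate. With one dimension fixed, the tensor nuclear norm can be approximated by discretizing a sphere and solving an SDP [13]; see also [14]. That result concerns the value of the norm, and its grid must be refined as the accuracy increases.

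**Challenges.** First, the analyses for random cubic tensors use near-orthogonality in all three modes. With $k$ fixed and $F$ of order $kn$, the $c_f$ have no separation bounded away from zero. Second, even a factor $\log n$ lost in a matrix concentration bound would leave less than the classical range $F\le n$. Third, a grid fine enough to separate the $c_f$ does not give an exact method of bounded resolution.

## 3. PROPOSED APPROACH

### 3.1. Preliminaries and Factor Model

For a tensor $Q$, we write $Q(a,b,c)$ for its trilinear form and $Q[c]$ for the $I\times J$ matrix $\sum_lc_lQ(:,:,l)$. Matrix norms without a subscript are operator norms. Fix $\kappa\ge2$. We assume that the three families of factors are independent and satisfy the following.

- **(A1)** The $a_f$ are i.i.d. centered Gaussian vectors normalized to unit length, whose covariance has condition number at most $\kappa$. The same holds for the $b_f$.
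- **(A2)** The $c_f$ are i.i.d., and for every unit $\theta$ and $t>0$,
$$\Pr(|\langle c_f,\theta\rangle|\ge t)\le2e^{-kt^2/\kappa},\qquad \Pr(\sin\angle(c_f,\theta)\le t)\le(\kappa t)^{k-1}.$$

Normalized centered Gaussian vectors with covariance condition number at most $\kappa/2$ satisfy (A2). The algorithm knows $\kappa$ but not the distributions. The weights, and the parts of the $\bar c_f$ invisible to the MSI, are arbitrary.

### 3.2. Localization as a Semidefinite Program

Let $\tau>0$ be a small constant. Let $\{\theta_m\}$ be a $\tau$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\tau)^k$ points; such a net can be built greedily in time $2^{O(k)}$. For each $m$, the variables are a block matrix $Z^m=[Z^m_{ll'}]_{l,l'=0}^k$ and matrices $R^{mm'}$. All the $Z^m_{ll'}$ and $R^{mm'}$ are symmetric of order $I+J$. Writing $[\cdot]_{12}$ for the upper right $I\times J$ block, we solve
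$$\begin{aligned}
\text{minimize}\quad&\tfrac12\textstyle\sum_m\operatorname{tr}Z^m_{00}\\
\text{subject to}\quad&Z^m\succeq0,\quad R^{mm'}\succeq0,\quad \textstyle\sum_{l\ge1}Z^m_{ll}=Z^m_{00}=\sum_{m'}R^{mm'},\\
&Z^m_{0l}=\textstyle\sum_{m'}(\theta_m+2\tau\theta_{m'})_l\,R^{mm'},\\
&\textstyle\sum_m[Z^m_{0l}]_{12}=\underline Y_M(:,:,l),\qquad l=1,\dots,k.
\end{aligned}\tag{2}$$

This is a moment relaxation [15] of nuclear norm minimization, localized to each cell. Assign each $f$ to a cell $m(f)$ with $\|c_f-\theta_{m(f)}\|\le\tau$. Put $v_f=(a_f,b_f)$ and $c_{f0}=1$. The points $\theta_m+2\tau\theta_{m'}$ have a convex hull containing the ball of radius $\tau$ about $\theta_m$. Therefore
$$Z^m_{ll'}=\sum_{f:\,m(f)=m}w_fc_{fl}c_{fl'}\,v_fv_f^T$$
extends to a feasible point of cost $\sum_fw_f$.

### 3.3. Decomposition Algorithm

> **Algorithm 1.** *Input:* the MSI, with Frobenius error at most $\eta$.
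>
> 1. Relax the last constraint of (2) to a Frobenius error of $2\eta$. Find a feasible point within $\eta$ of the optimum.
> 2. Draw $\beta\sim\mathcal N(0,I_k)$. For each $m$, solve $(\sum_l\beta_lZ^m_{0l})y=\mu(Z^m_{00}+\sqrt\eta\,I)y$, with eigenvectors orthonormal for the matrix on the right.
> 3. Whenever $q=Z^m_{00}y$ has norm at least $\eta^{1/8}$, form a candidate $\hat a\circ\hat b\circ\hat c$. Here $\hat a,\hat b$ are the two parts of $q$, normalized, and $\hat c_l=q^TZ^m_{0l}y/\|q\|^2$.
> 4. Keep a maximal $\frac12$-separated set of candidates. Fit their weights by least squares.

### 3.4. Recovery Guarantees

All constants below depend only on $\kappa$.

**Theorem 1 (exactness).** *There are $\tau,\rho>0$ and $k_0$ with the following property. Assume (A1), (A2) and*
$$k_0\le k\le\rho n,\qquad F\le\rho kn.$$
*With probability $1-O(1/n)$, simultaneously for all positive weights, (2) has value $\sum_fw_f$. Moreover, in every optimal solution the matrices $[Z^m_{0l}]_{12}$, $l\ge1$, are the slices of $\sum_ft_{mf}\mathcal X_f$. Here $t_{mf}\ge0$, $\sum_mt_{mf}=w_f$, and each cell has at most $n$ nonzero $t_{mf}$.*

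**Theorem 2 (decomposition).** *Under the same assumptions, let $w\le w_f\le1$, $0<\varepsilon<1$ and $L=2^kIJ/w$. Take $\eta=(\varepsilon/L)^C$ for a large enough constant $C$. With probability $1-O(1/n)$, Algorithm 1 returns the $F$ terms $w_f\mathcal X_f$, each within $\varepsilon$. It uses $2^{O(k)}(IJ\log(L/\varepsilon))^{O(1)}$ arithmetic operations.*

**Theorem 3 (super-resolution).** *Assume (A1), (A2), $\|P_M\|\le1$, $\|\bar c_f\|\le1$ and $w_f\ge w$. After adjusting $\rho$ and $k_0$, consider either of the following cases.*

1. *$P_H$ is known, with $\|P_H\|\le1$ and $F$-th singular value $\sigma>0$. Also $k_0\le k\le\rho n$ and $F\le\rho kn$. Neither separability nor knowledge of $P_M$ is needed.*
2. *$P_M$ is known, while $P_1,P_2$ are unknown, with full row rank and singular values in $[\kappa^{-1/2},1]$. Also $k_0\le k\le\rho n_H$ and $F\le\rho kn_H$, where $n_H=\min(I_H,J_H)$. In this case put $\sigma=1$.*

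*Let $L=2^kIJK/(w\sigma)$. The SRI can be computed within $\varepsilon$ in $2^{O(k)}(IJK\log(L/\varepsilon))^{O(1)}$ arithmetic operations, even if both images have errors of norm $(\varepsilon/L)^C$. The success probability is $1-O(1/n)$ in case 1 and $1-O(1/n_H)$ in case 2.*

The two cases are algorithmic counterparts of Theorems 2 and 3 of [1]. In case 1 the rank range is optimal up to the constant $\rho$, by the following elementary fact.

**Proposition 1.** *Let the factors be generic, $P_H=P_2\otimes P_1$, $I_H<I$, $J_H<J$ and $k<K$. If $F>kn$ or $F>I_HJ_H$, infinitely many SRIs of rank at most $F$ produce the same HSI and MSI.*

To illustrate, take $I=J=n$ and a fixed large $k$. The algorithm of [8] stops below rank $2n$, Theorem 2 reaches $\rho kn$, and recovery is impossible beyond $kn$. Note that [8] allows generic factors, whereas we require random ones.

## 4. PROOFS

### 4.1. Conventions and Probabilistic Tools

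Assume $n=I\le J$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\kappa$. We take $\tau$ small in terms of $\kappa$, set
$$\delta=\kappa^{-1}(\tau/12)^{50},\quad \alpha=\tau\delta,\quad\rho=\alpha^4,\quad N=\alpha^2n/k,\quad\Lambda=(12/\tau)^k,$$
and finally take $k_0$ large in terms of $\tau$. In particular, $n$ is large. Let $p$ be the least even integer that is at least $\log(\Lambda^2n^5)$. Then $p+\log^3n\le\alpha^2n$.

Write $\mathbb E_pX=(\mathbb E|X|^p)^{1/p}$. A bound $\mathbb E_pX\le t$ gives $X\le et$ except with probability $\Lambda^{-2}n^{-5}$. We use this for $O(\Lambda n^2)$ variables, so all resulting bounds hold together with probability $1-O(1/n)$. Likewise, taking the maximum of that many variables costs only a constant factor in $\mathbb E_p$.

Choose coordinates that diagonalize the two spatial covariances. Split the rows of $A=[a_f]$ into two nearly equal blocks, and those of $B=[b_f]$ into three. Padding with zeros, write $A=A^1+A^2$ and $B=B^1+B^2+B^3$. We condition on the lengths of all blocks of the unnormalized Gaussian vectors. Gaussian concentration shows that, with probability $1-O(1/n)$, these lengths satisfy the hypothesis of the next lemma after rescaling.

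**Lemma 1.** *Let $g\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $I\preceq\Sigma\preceq\kappa I$ and $d$ large. If $|r-\operatorname{tr}\Sigma|\le d^{2/3}$, then $\mathbb E[e^{\langle g,u\rangle}\mid\|g\|^2=r]\le2e^{\kappa\|u\|^2}$.*

*Proof.* Adding a multiple of $I$ to $\Sigma^{-1}$ does not change the conditional law. So we may assume $\operatorname{tr}\Sigma=r$ and $I/2\preceq\Sigma\preceq2\kappa I$. The conditional expectation equals $e^{u^T\Sigma u/2}\pi_u(r)/\pi_0(r)$, where $\pi_u$ is the density of $\|g+\Sigma u\|^2$. The characteristic functions satisfy $|\varphi_u|\le|\varphi_0|$, by the formula for noncentral chi-square variables. Hence
$$\frac{\pi_u(r)}{\pi_0(r)}\le\frac{\int|\varphi_0(t)|\,dt}{\int e^{-itr}\varphi_0(t)\,dt}.$$
Substitute $t=s/\sqrt{2\operatorname{tr}\Sigma^2}$. Both integrands tend to $e^{-s^2/2}$ and are dominated by $(1+cs^2)^{-1}$, uniformly in $\Sigma$. The ratio therefore tends to 1. ∎

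After this conditioning, the five blocks are independent. Each has independent symmetric columns of fixed lengths $\asymp1$. Their subgaussian constant is $\lesssim d^{-1/2}$, where $d\gtrsim n$ is the number of rows of the block. The same description applies to $A$ and $B$. Let $\xi_f$ denote the columns of one of these matrices. Let $g_f\sim\mathcal N(0,I_d/d)$ be independent, and put $G=[g_f]$. We use three known facts.

**(T1) Comparison and decoupling** [17, §6.1, §8.6]. For any seminorm and linear map $\Psi$, Talagrand's comparison inequality gives $\mathbb E_p\|\Psi(\xi)\|\lesssim\mathbb E_p\|\Psi(g)\|$. For bilinear maps $\Psi_{fh}$,
$$\mathbb E_p\Big\|\sum_{f\ne h}\Psi_{fh}(\xi_f,\xi_h)\Big\|\lesssim\max_\Omega\ \mathbb E_p\Big\|\sum_{f\in\Omega,\,h\notin\Omega}\Psi_{fh}(g_f,g_h)\Big\|.$$
To see this, write the left sum as four times the average over uniformly random subsets $\Omega$, and apply the linear case twice. In such *decoupled* models, $G$ has its columns in $\Omega$ set to zero. We also use that decreasing the covariance of a centered Gaussian vector decreases $\mathbb E_p$ of any seminorm.

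**(T2) Chevet's inequality and concentration** [17, §8.7]. For a fixed matrix $X$,
$$\mathbb E_p\|XG^T\|\lesssim\|X\|+\|X\|_F/\sqrt d,\qquad \mathbb E_p\|XG^T\|_F\lesssim\|X\|_F.$$
The first bound is $\lesssim\|X\|$ if $\operatorname{rank}X\le2n$.

**(T3) Intrinsic freeness** [18, Cor. 2.2, Lemma 2.5]. A centered Gaussian matrix $X$ with dimensions at most $n^3$ satisfies
$$\mathbb E_p\|X\|\lesssim\|\mathbb EXX^T\|^{1/2}+\|\mathbb EX^TX\|^{1/2}+(\sqrt p+\log^{3/2}n)\|\operatorname{Cov}X\|^{1/2}.$$
For a matrix with columns $\Theta_fg_f$, this gives
$$\sqrt n\;\mathbb E_p\|[\Theta_fg_f]_f\|\lesssim\Big\|\sum_f\Theta_f\Theta_f^T\Big\|^{1/2}+\max_f\|\Theta_f\|_F+(\sqrt p+\log^{3/2}n)\max_f\|\Theta_f\|.\tag{3}$$

The proof of the next lemma adapts the moment arguments of [19, 20].

**Lemma 2.** *Let $\Pi_f$ be orthogonal projectors on a space of dimension at most $kn$, with $\|\sum_f\Pi_f\|\lesssim\alpha^2n$. The block matrix with blocks $\langle\xi_f,\xi_h\rangle\Pi_f\Pi_h$ for $f\ne h$, and zero diagonal blocks, has operator norm $\lesssim\alpha$ in $\mathbb E_p$.*

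*Proof.* Choose an integer $q\asymp\alpha^2n$ with $q\ge\max(p,\|\sum_f\Pi_f\|)$. Let $X$ be the decoupled model from (T1). Then
$$\operatorname{tr}(XX^T)^{p/2}=\sum\operatorname{tr}(\Pi_{f_1}\cdots\Pi_{f_p})\prod_i\langle g_{f_i},g_{f_{i+1}}\rangle,$$
where the indices are cyclic and alternate between $\Omega$ and its complement. By Wick's formula, the expected product is a nonnegative combination of the indicators that $(f_i)$ is constant on the classes of a partition $\pi$. The coefficients depend only on $d$, and no class mixes odd and even positions.

For each such $\pi$, the constrained sum of $\Pi_{f_1}\cdots\Pi_{f_p}$ has norm at most $q^{|\pi|}$. Indeed, give each nonsingleton class an auxiliary tensor factor $\mathbb R^F$. The sum is then a product of one operator per position. The first, middle and last positions of a class contribute $\sum\Pi_f\otimes e_f^T$, $\sum\Pi_f\otimes e_fe_f^T$ and $\sum\Pi_f\otimes e_f$, of norms at most $\sqrt q$, $1$ and $\sqrt q$. A singleton contributes $\sum\Pi_f$.

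The same Wick expansion, with exactly $q^{|\pi|}$ in place of each trace sum, computes $\mathbb E\operatorname{tr}(X_0X_0^T)^{p/2}$. Here $X_0=G_1^TG_2$, with independent $d\times q$ matrices having i.i.d. $\mathcal N(0,1/d)$ entries. Thus $\mathbb E_p\|X\|\le(knq)^{1/p}\,\mathbb E_p\|X_0\|\lesssim\sqrt{q/d}\lesssim\alpha$. ∎

### 4.2. Geometry of the Factors

Put $\gamma_{fh}=\langle c_f,c_h\rangle$ and $\sigma_{fh}=(1-\gamma_{fh}^2)^{1/2}$. Call distinct indices $f,h$ *close* if $\sigma_{fh}\le\delta$. With probability $1-O(1/n)$:

- **(S1)** $\|\sum_fc_fc_f^T\|\lesssim\alpha^2n$.
- **(S2)** If $\theta$ is a net point or one of the $c_f$, at most $N$ indices $h$ have $|\langle c_h,\theta\rangle|\ge\tau$.
- **(S3)** $\sigma_{fh}\ge n^{-1/8}$ for all $f\ne h$.
- **(S4)** If $\Lambda>n^{1/8}$, there are no close pairs. Otherwise $\sum_{h\text{ close to }f}\sigma_{fh}^{-2}\le n\Lambda^{-2}$ for every $f$.

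These properties survive deletion of signatures, so to verify them we may take $F=\lfloor\alpha^2kn\rfloor$. Bernstein's inequality and a net give (S1). For (S2), the relevant binomial variable reaches $N/2$ with probability at most
$$(4ek^2e^{-k\tau^2/\kappa})^{N/2}\le e^{-\tau^2\alpha^2n/(4\kappa)},$$
which allows a union bound over $\Lambda+F$ points. A union bound over pairs gives (S3). It also gives the first part of (S4), because $(\kappa\delta)^{k-1}\le\Lambda^{-48}$. In the second part, the sum has mean at most $2F\delta^{-2}\Lambda^{-48}\le n\Lambda^{-2}/2$. Truncate its terms at $n^{1/4}$, as (S3) permits. Chernoff's bound then gives failure probability $e^{-c\sqrt n}$.

From now on the signatures are fixed. Define
$$S_m=\{h:|\langle c_h,\theta_m\rangle|\ge2\tau\}.$$
By (S2), $|S_m|\le N$, and each $h$ lies in $S_{m(f)}$ for at most $N$ indices $f$. The set $S_{m(f)}$ contains $f$ and all indices close to $f$.

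Let $E(X)$ denote $X^TX$ with its diagonal set to zero. For $X=[x_f]$ equal to $A$, $B$ or any block, and for every $m$,
$$\|X\|\lesssim\sqrt k,\qquad\|E(X_{S_m})\|\lesssim\alpha,\qquad\|E([x_f\otimes c_f]_f)\|\lesssim\alpha,\tag{4}$$
$$\big\|[X_{S_m}^Tx_h\otimes c_h]_{h\notin S_m}\big\|\lesssim\alpha,\qquad\big\|[\langle c_h,\theta_m\rangle x_h]_{h\notin S_m}\big\|\lesssim\tau.\tag{5}$$
The first bound in (4) and the last in (5) follow from (T1), (T2) and (S1). The other two in (4) follow from Lemma 2, with $\Pi_f=\mathbf 1[f\in S_m]$ and with $\Pi_f=c_fc_f^T$. The first in (5) follows from (3), conditionally on $X_{S_m}$, with $\Theta_h=X_{S_m}^T\otimes c_h$.

**Local dual vectors.** Identify $\mathbb R^{Ik}$ with the $I\times k$ matrices. Put $u_f=a_fc_f^T$ and $U=[u_f]$. Let $\mathcal U$ be the range of $U$, and let $\mathsf P^\perp$ project onto $\mathcal U^\perp$. Let $\mathcal A_m$ be the range of $A_{S_m}$, with dual basis $(a_h^*)_{h\in S_m}$. For $m=m(f)$, define
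$$W_f=\mathcal A_m\otimes\mathbb R^k+\mathbb R^I\otimes c_f,\qquad V_f=\mathsf P^\perp W_f.$$
Write $\mathsf P_f$ for the projector onto $V_f$. Both spaces have dimension at most $2n$.

For $c\in\mathbb C^k$, consider the map into $(\mathcal A_m\otimes\mathbb R^k)\oplus\mathcal A_m^\perp\oplus\mathbb R^{S_m^c}$, complexified as needed,
$$\mathcal C_m(c)z=\big(\mathsf P_{\mathcal A_m}z,\ \ \mathsf P_{\mathcal A_m^\perp}zc,\ \ (\langle z,u_h\rangle)_{h\notin S_m}\big).$$
By (4) and (5), $\mathcal C_m(\theta_m)\mathcal C_m(\theta_m)^T$ is within $O(\tau)$ of a diagonal operator with entries $\asymp1$. Since $\mathcal C_m$ is 1-Lipschitz in $c$, this remains true for $\|c-\theta_m\|\le2\tau$. On that complex ball, the right inverse
$$\mathcal C_m^+(c)=\mathcal C_m(c)^T\big(\mathcal C_m(c)\mathcal C_m(c)^T\big)^{-1}$$
is holomorphic and has norm $\lesssim1$.

At $c=c_f$, the range of $\mathcal C_m^+$ is $W_f+\mathcal U=\mathcal U\oplus V_f$. Consequently,
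$$\|\mathsf P_{W_f}U_{S_m^c}\|\lesssim\tau,\qquad \|\mathsf P_{W_f}z\|\le\|\mathsf P_fz\|\lesssim\|\mathsf P_{W_f}z\|\quad(z\perp\mathcal U).\tag{6}$$
Also $\|\mathsf P_{W_f}z\|^2\lesssim\sum_{h\in S_{m(f)}}\|z^Ta_h\|^2+\|zc_f\|^2$. Summing over $f$ gives
$$\Big\|\sum_f\mathsf P_f\Big\|\lesssim N\|A\|^2+\alpha^2n\lesssim\alpha^2n.\tag{7}$$

Put $r_{hf}=(c_h-\gamma_{fh}c_f)/\sigma_{fh}^2$, which has norm $1/\sigma_{fh}$. Define $d_{ff}=0$ and
$$d_{hf}=\begin{cases}\mathcal C_m^+(c_f)(a_h^*r_{hf}^T,0,0),&h\in S_m\setminus\{f\},\\ \mathcal C_m^+(c_f)(0,0,e_h),&h\notin S_m.\end{cases}$$
For $h\neq f$, these matrices satisfy
$$U^Td_{hf}=e_h,\qquad d_{hf}c_f=0,\qquad d_{hf}^Ta_{h'}=\mathbf 1[h=h']\,r_{hf}\quad(h'\in S_m).\tag{8}$$
Write $\Delta_f=[d_{hf}]_h=\Delta_f^{\rm c}+\Delta_f^{\rm r}$, where $\Delta_f^{\rm c}$ keeps the columns close to $f$. The remaining part has $\|\Delta_f^{\rm r}\|\lesssim1/\delta$.

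The whole construction also applies within the rows of $A^i$, using only $A^i$. It gives matrices $\Delta_{f,i}$ supported on those rows, which still satisfy (8).

**Lemma 3.** *Let $X$ be one of the five blocks. Let $t_{hf}=E(X)_{hf}$ throughout, or $t_{hf}=\gamma_{fh}E(X)_{hf}$ throughout. For each of the three versions of $d_{hf}$, the matrix with columns $\sum_{h\text{ close to }f}t_{hf}d_{hf}$ has norm $\lesssim\sqrt{k/\Lambda}$.*

*Proof.* By (S4) we may assume $\Lambda\le n^{1/8}$, so $p\lesssim\log n$. Let $T$ be the $kF\times F$ matrix whose $(h,f)$ block is $t_{hf}r_{hf}$ for close pairs and zero otherwise. Its decoupled model has columns $L_fG^Tg_f$, with $L_f$ block diagonal. By (S3) and (S4),
$$\Big\|\sum_fL_fL_f^T\Big\|\le n\Lambda^{-2},\qquad\|L_f\|_F^2\le n\Lambda^{-2},\qquad\|L_f\|\le n^{1/8}.$$
Since $\mathbb E_p\|G\|\lesssim\sqrt k$, inequality (3) gives $\|T\|\lesssim\sqrt k/\Lambda$.

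For $f$ in cell $m$, the column in question is $\mathcal C_m^+(c_f)\omega_f$, where $\omega_f=(\sum_{h\text{ close to }f}t_{hf}a_h^*r_{hf}^T,0,0)$. The matrix formed by these $\omega_f$ has norm $\lesssim\|T\|$. Fix a unit $z$. The function $|z^T\mathcal C_m^+(c)\omega_f|^2$ is subharmonic in $c$. Its value at $c_f$ is at most its average over the complex ball of radius $\tau$ about $c_f$. This is at most $4^k$ times its average over the ball of radius $2\tau$ about $\theta_m$. The latter ball does not depend on $f$, so
$$\sum_{f:\,m(f)=m}|z^T\mathcal C_m^+(c_f)\omega_f|^2\lesssim4^k\|T\|^2.$$
Summing over the cells gives $\Lambda\|T\|^2\lesssim k/\Lambda$. ∎

### 4.3. The Dual Certificate

For a tensor $X$, define the seminorm
$$\nu_m(X)=\|X[\theta_m]\|+\big\|[X[e_l]^Ta_h]_{h\in S_m,\,l\le k}\big\|+\big\|[X[e_l]b_h]_{h\in S_m,\,l\le k}\big\|.$$

**Proposition 2.** *With probability $1-O(1/n)$ there is a tensor $Q$ such that:*

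- **(Q1)** *$Q[c_f]b_f=a_f$ and $Q[c_f]^Ta_f=b_f$ for all $f$;*
- **(Q2)** *$Q(a_h,b_f,\cdot)\in\operatorname{span}(c_f,c_h)$ whenever $h\in S_{m(f)}$;*
- **(Q3)** *$\nu_m(Q-\sum_{f\in S_m}\mathcal X_f)\lesssim\tau$ for all $m$.*

Condition (Q1) forces $Q(a_h,b_f,c_f-c_h)=\langle a_h,a_f\rangle-\langle b_h,b_f\rangle$. The interpolation problem is therefore ill-conditioned at close pairs. We solve it in three steps, correcting the error made with one block by means of another. Using fresh randomness in this way is the idea of Gross's golfing scheme [16]. Here the last step is an exact solve.

*Proof.* For $Y=[y_f]$ with $y_f\in\mathbb R^{I\times k}$, put
$$|||Y|||=\|Y\|+\max_m\Big\|\sum_{f\in S_m}y_fy_f^T\Big\|^{1/2}\le(1+\sqrt k)\|Y\|.$$
The matrices of Lemma 3 thus have $|||\cdot|||\lesssim\tau$. We also use the following consequence of (T3). If
$$\max_f\|\Theta_f\|\lesssim1/\delta,\qquad\max_f\|\Theta_f\|_F\lesssim\tau\sqrt n,\qquad\Big\|\sum_f\Theta_f\Theta_f^T\Big\|^{1/2}\lesssim\tau\sqrt n,\tag{9}$$
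then $\mathbb E_p|||[\Theta_fg_f]_f|||\lesssim\tau$.

For the first term of this norm, apply (3) and $\alpha/\delta=\tau$. For the second, apply (T3) to the $I\times k|S_m|$ matrix obtained by placing the $y_f$ side by side. Its three parameters are at most $\sqrt{kN/d}\max\|\Theta_f\|$, $\max\|\Theta_f\|_F/\sqrt d$ and $\max\|\Theta_f\|/\sqrt d$. If the $\Theta_f$ are random and independent of the $g_f$ used, it suffices that (9) hold in $\mathbb E_p$.

*Step 1: correcting the correlations in $A$.* Let $\Gamma_f=\operatorname{diag}(\gamma_{fh})_h$ and
$$y_f=u_f-\Delta_{f,2}\Gamma_fE(A^1)e_f-\Delta_{f,1}\Gamma_fE(A^2)e_f.$$
By (8),
$$U^TY=I,\qquad y_fc_f=a_f,\qquad y_f^Ta_h\in\operatorname{span}(c_f,c_h)\quad(h\in S_{m(f)}).\tag{10}$$

We claim that $|||Y-U|||\lesssim\tau$. By symmetry, consider only the first correction and condition on $A^2$. Lemma 3 handles the close pairs. The decoupled model of the rest has $\Theta_f=\Delta^{\rm r}_{f,2}\Gamma_fG^T$. By (S1) and (T2), $\|\Gamma_fG^T\|\lesssim1$ and $\|\Gamma_fG^T\|_F\lesssim\alpha\sqrt n$ in $\mathbb E_p$. This gives the first two bounds in (9).

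For the third, use the versions of $U$ and $\mathsf P_f$ belonging to $A^2$. Write a unit $z$ supported on that block as $Ux+z'$, with $U^Tz'=0$ and $\|x\|\lesssim1$. Then $\Theta_f^Tz'=\Theta_f^T\mathsf P_fz'$. By (7), these vectors contribute $\lesssim\delta^{-2}\alpha^2n=\tau^2n$ to $\sum_f\|\Theta_f^Tz\|^2$.

Next, $\Theta_f^TUx=G\Gamma_f(x-x^f)$, where $x^f$ keeps coordinate $f$ and the coordinates close to $f$. We have $\sum_f\|x^f\|^2\le N\|x\|^2$ by (S2). Moreover, $G\Gamma_fx=(\sum_hx_hg_hc_h^T)c_f$, so (S1) gives
$$\sum_f\|G\Gamma_fx\|^2\lesssim\alpha^2n\,\|[g_h\otimes c_h]_h\|^2.$$
The last norm is $\lesssim1$ in $\mathbb E_p$, by (3). This proves (9) and the claim.

*Step 2: correcting the correlations in $B$.* Condition on $A$. For $j=1,2,3$, define $Y^j=[y_f^j]$ by
$$y_f^j=\mathsf P_f(\Delta_f^{\rm r}-Y)E(B^j)e_f+\mathsf P^\perp\Delta_f^{\rm c}E(B^j)e_f.$$
Then
$$y_f^j\perp\mathcal U,\qquad\mathsf P_fy_f^j=\mathsf P_f(\Delta_f-Y)E(B^j)e_f.\tag{11}$$

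Again $|||Y^j|||\lesssim\tau$. Lemma 3 handles the second term. For the first, $\Theta_f=\mathsf P_f(\Delta_f^{\rm r}-Y)G^T$. The matrix $\mathsf P_f(\Delta_f^{\rm r}-Y)$ has rank at most $2n$ and norm $\lesssim1/\delta$. Thus (T2) and (7) give the first and third bounds in (9).

For the Frobenius bound, the columns in $S_{m(f)}$ contribute $\lesssim\sqrt N/\delta\le\tau\sqrt n$. For $h\notin S_{m(f)}$, we have $d_{hf}-y_h\perp\mathcal U$ and $d_{hf}\perp W_f$. By (6) and Step 1, these columns form a matrix of norm $\lesssim\|\mathsf P_{W_f}Y_{S_{m(f)}^c}\|\lesssim\tau$. Its rank is at most $2n$, so its Frobenius norm is $\lesssim\tau\sqrt n$.

*Step 3: an exact solve.* Read block indices modulo 3. Let $\hat B^j$ have columns $\hat b_f^j=b_f^j/\|b_f^j\|^2$. Then
$$Y^j(\hat B^{j+1})^Tb_f=y_f^j+\varrho_f^j,\qquad\varrho_f^j=\sum_{h\ne f}y_h^j\langle\hat b_h^{j+1},b_f^{j+1}\rangle.$$
Define $\mathcal M:\bigoplus_fV_f\to\mathbb R^{Ik\times J}$ by $\mathcal M\lambda=\sum_f\lambda_f(b_f^{j+2})^T$. By (7) and Lemma 2, the spectrum of $\mathcal M^T\mathcal M$ is $\asymp1$. Put
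$$D^j=\mathcal M(\mathcal M^T\mathcal M)^{-1}(\mathsf P_f\varrho_f^j)_f.$$
Its columns are orthogonal to $\mathcal U$, and $\mathsf P_fD^jb_f=\mathsf P_f\varrho_f^j$.

Let $Q$ be the tensor whose $Ik\times J$ matricization is
$$\mathbf Q=YB^T+\sum_{j=1}^3\big(Y^j(\hat B^{j+1})^T-D^j\big).$$
By (10), $\mathbf Q^Tu_f=b_f$, which is the second half of (Q1). The vector $\mathbf Qb_f-y_f-\Delta_fE(B)e_f$ is orthogonal to $\mathcal U$. By (11) and the choice of $D^j$, it is also orthogonal to $V_f$. Hence it is orthogonal to $W_f$. Equations (8) and (10) now give the first half of (Q1), and (Q2).

*Verification of (Q3).* A tensor with i.i.d. $\mathcal N(0,1/J)$ entries has $\mathbb E_p\nu_m\lesssim1$. This follows from (T2), since $kN\le n\le J$ and $\|A_{S_m}\|,\|B_{S_m}\|\lesssim1$. We treat three kinds of terms.

(a) For $D^j$, condition on everything except $B^{j+1}$. The seminorm is then fixed, because $D^jb_h=D^jb_h^{j+2}$. The decoupled model of $(\mathsf P_f\varrho^j_f)_f$ has independent components $\mathsf P_f\hat Y^jG^Tg_f$, where $\hat Y^j$ is $Y^j$ with columns rescaled by factors $\asymp1$. By (T2), $\max_f\|\mathsf P_f\hat Y^jG^T\|\lesssim\tau$ in $\mathbb E_p$. Given $G$, the model of $D^j$ is Gaussian, with covariance at most $O(1/J)$ times the square of this maximum. Therefore $\nu_m(D^j)\lesssim\tau$.

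(b) Each of $(Y-U)B^T$ and $Y^j(\hat B^{j+1})^T$ has the form $\tilde Y\tilde B^T$, with $\tilde Y$ independent of $\tilde B$ and $|||\tilde Y|||\lesssim\tau$. Split this sum of rank-one matrices at $S_m$. For the indices outside $S_m$, condition on $\tilde Y$ and the columns inside $S_m$, and apply (T1). The Gaussian model has covariance $\lesssim\tau^2/J$.

For the indices inside $S_m$, the first two terms of $\nu_m$ are $\lesssim\|\tilde Y\|\|\tilde B_{S_m}\|\lesssim\tau$. The third is at most $\|\sum_{h\in S_m}\tilde y_h\tilde y_h^T\|^{1/2}\|\tilde B_{S_m}^TB_{S_m}\|\lesssim\tau$.

(c) What remains is $\sum_{h\notin S_m}\mathcal X_h$. Each of its three matrices in $\nu_m$ is, up to transposition, a matrix from (5) times $B_{S_m^c}^T$ or $A_{S_m^c}^T$. The two factors are independent, and the first has rank at most $n$. So (T1) and (T2) give the bound $O(\tau)$. ∎

### 4.4. Proof of Theorem 1

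By (Q3) and (4), $\|Q[\theta_m]\|\lesssim1$ for all $m$. Since the $\theta_m$ form a net, $\|Q[c]\|\lesssim\|c\|$ for all $c$. In particular, $\|Q\|_F\lesssim\sqrt{kn}$. Define
$$H(c)=\begin{bmatrix}I&-Q[c]\\-Q[c]^T&I\end{bmatrix}.$$
Condition (Q1) says that $H(c_f)v_f=0$.

Fix a cell $m$ and variables satisfying the constraints of that cell. Define a linear functional on polynomials in indeterminates $(v,c)$ by $\mathbb L_m[c_lc_{l'}vv^T]=Z^m_{ll'}$, with $c_0=1$. The constraints give three properties:

- $\mathbb L_m$ is nonnegative on squares of polynomials that are linear in $v$ and affine in $c$.
- $\mathbb L_m[(1-\|c\|^2)vv^T]=0$.
- $\mathbb L_m[v^TH'(c)v]\ge0$ whenever $H'$ is affine and positive semidefinite on $\|c-\theta_m\|\le2\tau$. This comes from the $R^{mm'}$.

Replace $(b_f,c_f)$ by $(-b_f,-c_f)$ where necessary, so that $\langle c_f,\theta_m\rangle\ge0$. This preserves $\mathcal X_f$ and (Q1)–(Q3). Let
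$$S'=\{f:\|c_f-\theta_m\|\le1/4\}\subseteq S_m.$$
Any two indices in $S'$ have $\gamma_{fh}\ge7/8$, so (Q2) applies to them. By (4), the $v_f$ with $f\in S'$ have Gram matrix $2I+O(\alpha)$. Write
$$v=\sum_{f\in S'}x_fv_f+z,\qquad z=(z_1,z_2)\perp v_f\ \ (f\in S'),\qquad\chi_f=x_f(c-c_f).$$
We expand $v^TH(c)v$ in three parts.

*The part in $x$.* Put $s_{fh}=\langle v_f,v_h\rangle$. By (Q1) and (Q2), the vector $Q(a_h,b_f,\cdot)+Q(a_f,b_h,\cdot)$ lies in $\operatorname{span}(c_f,c_h)$ and has inner product $s_{fh}$ with both $c_f$ and $c_h$. It therefore equals $s_{fh}(c_f+c_h)/(1+\gamma_{fh})$. Modulo $\|c\|^2=1$, we obtain the identity
$$v_h^TH(c)v_f=\frac{s_{fh}}{1+\gamma_{fh}}\,\langle c-c_f,\,c-c_h\rangle.\tag{12}$$
Thus this part equals $\sum_{f,h}\Phi_{fh}\langle\chi_f,\chi_h\rangle$, with $\Phi_{fh}=s_{fh}/(1+\gamma_{fh})$.

Now $\gamma_{fh}-1=\langle c_f-\theta_m,c_h\rangle+\langle\theta_m,c_h-\theta_m\rangle$. Entrywise multiplication by this array therefore has norm at most $1/2$ with respect to the operator norm. By a Neumann series, entrywise division by $1+\gamma_{fh}$ has norm at most $2/3$. Hence $\Phi=I+O(\alpha)$.

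*The mixed part.* Since $H(c_f)v_f=0$, this part equals
$$-2\sum_{f\in S'}\big(Q(z_1,b_f,\chi_f)+Q(a_f,z_2,\chi_f)\big).$$
It is a bilinear form in $(z,\chi)$, and we claim its norm is $O(\tau)$. For $Q-\sum_{h\in S_m}\mathcal X_h$, this is (Q3). For $\sum_{h\in S_m}\mathcal X_h$, the terms with $h=f$ vanish because $z\perp v_f$. The other terms are bounded by $O(\|E(A_{S_m})\|+\|E(B_{S_m})\|)\|z\|\|\chi\|$.

*The part in $z$.* For $\|c-\theta_m\|\le2\tau$, condition (Q3) gives
$$Q[c]=\sum_{f\in S_m}\langle c_f,\theta_m\rangle a_fb_f^T+O(\tau).$$
For $f\in S'$, we have $\langle z_1,a_f\rangle\langle z_2,b_f\rangle\le0$, because the two factors sum to zero. For the other $f\in S_m$, we have $0\le\langle c_f,\theta_m\rangle\le31/32$. Therefore
$$z^TH(c)z\ge(1/32-O(\tau))\|z\|^2\ge\|z\|^2/50.$$

The three properties of $\mathbb L_m$ now give
$$\mathbb L_m[v^TH(c)v]\ge\zeta_m/100,\qquad\zeta_m:=\mathbb L_m\Big[\|z\|^2+\sum_{f\in S'}\|\chi_f\|^2\Big]\ge0.$$
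Let $\hat Y$ be the tensor with slices $\sum_m[Z^m_{0l}]_{12}$. Summing over the cells,
$$\sum_m\zeta_m\le200\big(\text{cost}-\langle Q,\hat Y\rangle\big).\tag{13}$$

For a feasible point of (2), $\langle Q,\hat Y\rangle=\sum_fw_f$. This cost is attained, so it is the optimal value, and every optimal point has all $\zeta_m=0$.

By Cauchy–Schwarz for $\mathbb L_m$, all moments in $Z^m_{0l}$ that involve $z$ then vanish, and so does every $\mathbb L_m[x_h\chi_f]$. Moreover,
$$x_h\chi_f-x_f\chi_h=(c_h-c_f)x_fx_h.\tag{14}$$
It follows that $\mathbb L_m[x_fx_h]=0$ for $f\ne h$. With $t_{mf}=\mathbb L_m[x_f^2]\ge0$,
$$Z^m_{0l}=\sum_{f\in S'}t_{mf}\,c_{fl}\,v_fv_f^T,\qquad l=0,\dots,k.\tag{15}$$
The Gram matrix of the $\mathcal X_f$ is the entrywise product of $U^TU$ and $B^TB$. By (4), it is $I+O(\alpha)$. So the $\mathcal X_f$ are independent, and $\sum_mt_{mf}=w_f$. Finally, $|S'|\le N\le n$. ∎

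### 4.5. Proof of Theorem 2

In this proof, $O^*(t)$ means a quantity of norm at most $L^{O(1)}t$.

The program has $2^{O(k)}$ blocks, each of order at most $(k+1)(I+J)$. It has bounded sublevel sets and a strictly feasible point. To obtain one, add to the true solution a small multiple of the moments of independent $v\sim\mathcal N(0,I)$ and $c$ uniform on each spherical cap. The ellipsoid method [21] therefore performs step 1 within the stated time. The other steps are linear algebra.

The computed point has cost at most $\sum_fw_f+\eta$, and $\|\hat Y-\underline Y_M\|_F\le3\eta$. By (13), $\zeta_m=O^*(\eta)$. Repeat the Cauchy–Schwarz argument, using (S3) in (14). This shows that (15) holds with error $O^*(\sqrt\eta)$, and that $\sum_mt_{mf}=w_f+O^*(\sqrt\eta)$.

With probability $1-O(1/n)$, we have $\|\beta\|\le n$ and $|\langle\beta,c_f\pm c_h\rangle|\ge n^{-6}$ for all $f\ne h$. Consider an eigenpair $(\mu,y)$ in cell $m$. The normalization gives $\|y\|\le\eta^{-1/4}$. The constraints involving $R^{mm'}$ give $|\mu|\le2\|\beta\|$. Substituting (15) into the eigenvalue equation yields
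$$\sum_{f\in S'}t_{mf}\,(\langle\beta,c_f\rangle-\mu)\,\langle v_f,y\rangle\,v_f=O^*(\eta^{1/4}).$$
The $v_f$ are well conditioned, and at most one $\langle\beta,c_f\rangle$ is at distance less than $n^{-6}/2$ from $\mu$. Hence, for some index $f$ and scalar $s$,
$$Z^m_{0l}y=s\,c_{fl}\,v_f+O^*(\eta^{1/4}),\qquad l=0,\dots,k.$$
Every candidate is therefore within $O^*(\eta^{1/8})$ of some $\mathcal X_f$.

Conversely, each $f$ has $t_{mf}\ge L^{-O(1)}$ in some cell. The vectors $q=Z^m_{00}y$ of that cell satisfy
$$\sum qq^T=Z^m_{00}(Z^m_{00}+\sqrt\eta\,I)^{-1}Z^m_{00}\succeq Z^m_{00}-\sqrt\eta\,I.$$
Test this inequality on the vector dual to $v_f$. Some $q$ has a component of size $L^{-O(1)}$ along $v_f$. For large $C$, that $q$ passes the threshold and gives a candidate for $\mathcal X_f$.

The Gram matrix of the $\mathcal X_f$ is $I+O(\alpha)$. Step 4 thus keeps exactly one candidate per term and finds the weights within $O^*(\eta^{1/8})$. ∎

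### 4.6. Proofs of Theorem 3 and Proposition 1

*Case 1.* Theorem 2 gives $A$ and $B$, up to column signs and a common permutation. The spectra then solve a least squares problem with matrix $P_H(B\odot A)$, where $\odot$ is the Khatri–Rao product. It suffices to bound its smallest singular value.

Fix all columns except column $f$. In the leading $F$-dimensional left singular space of $P_H$, choose a unit vector orthogonal to the fixed columns. Its inner product with column $f$ is $a_f^TXb_f$, for a fixed matrix $X$ with $\|X\|_F\ge\sigma$. Apply Gaussian anti-concentration first to $b_f$ and then to $a_f$. With probability $1-O(n^{-3})$, the inner product has magnitude $\gtrsim n^{-6}\|X\|/\sqrt{IJ}$.

After a union bound, every column is at distance at least $L^{-O(1)}$ from the span of the others. The smallest singular value is at least the least such distance divided by $\sqrt F$. Least squares therefore amplifies errors by at most $L^{O(1)}$.

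*Case 2.* The tensor $\underline Y_H\times_3P_M$ has the form (1), with the same $c_f$. Its spatial factors are the normalizations of $P_1a_f$ and $P_2b_f$, which satisfy (A1) with $\kappa^2$. Its weights are $\gtrsim w/\sqrt{IJ}$ with probability $1-O(1/n_H)$.

Apply Theorem 2 to this tensor and to the MSI. Match the two lists through the directions $\pm c_f$, which are separated by (S3). Least squares on the HSI, with the recovered low-resolution spatial factors, gives each $\bar c_f$ up to a scalar. Its conditioning follows as in case 1, with the identity in place of $P_H$. The equation $P_M\bar c_f=w_fc_f$ fixes the scalar. Every step amplifies errors by at most $L^{O(1)}$. ∎

*Proof of Proposition 1.* Let $\bar C=[\bar c_f]$, and recall that a generic Khatri–Rao product has full rank.

If $F>kI$, choose $x$ with $(P_M\bar C\odot A)x=0$ but $(\bar C\odot A)x\ne0$. For nonzero $q\in\ker P_2$, replacing $B$ by $B+qx^T$ changes the SRI but neither image.

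If $F>I_HJ_H$, choose $x$ with $P_H(B\odot A)x=0$ but $(B\odot A)x\ne0$. For nonzero $q\in\ker P_M$, replacing $\bar C$ by $\bar C+qx^T$ has the same effect. ∎

## 5. CONCLUSION

For well-conditioned random factors and sufficiently many bands, coupled CPD fusion is computable at a constant fraction of the largest identifiable rank. A semidefinite program whose resolution is independent of the image size and of the target accuracy is exact in this range. A corresponding guarantee holds for unknown, well-conditioned separable blur.

Two limitations remain. The proof gives a very small $\rho$ and a very large $k_0$, so it gives no numerical guarantee for a six-band sensor. It also uses Gaussian spatial factors, whereas the identifiability theorems of [1] allow any continuous distribution. We leave open both the best constant and the case of generic factors.
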